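\documentclass[conference]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{\textbf{Problem}}
\newtheorem{question}{Question}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\RP}{R^{\mathrm{Plain}}}
\newcommand{\RR}{R^{\mathrm{Roll}}}
\newcommand{\RT}{R^{\mathrm{Trade}}}
\newcommand{\tot}[1]{\langle #1\rangle}

\begin{document}

\title{Tight Revenue Bounds for\\ Data Trading with Rollover}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Mobile Network Operator (MNO) can soften a monthly data cap by letting unused data \textit{roll over} and by letting subscribers \textit{trade} data. Simulations with a fixed plan suggest that the two services reinforce each other. We determine how large their revenue effects can be when the MNO optimizes its whole menu of plans. In our model the MNO has no costs, commits to its prices, and may supply the market itself but does not subsidize it. Users are forward-looking price takers with arbitrary private processes of concave utilities, and purchased data cannot roll over. First, if all plans share one rollover rule, then for every population the two services together earn at most a universal constant times the better of the two alone. With $m$ rules the largest ratio is $\Theta(m)$, and it is unbounded if purchased data can roll over. Second, let the menu use at most $m$ rules, each carrying over at most $L$ monthly caps, and let the overage fee be at most $\rho$ times every selling price. The largest ratio of its revenue to the best revenue without rollover is $\Theta(\min\{ma,\,a\sqrt b,\,b\})$, where $a=\ln(L+2)$ and $b=\ln(2\rho)$. For one rule and unrestricted prices it is $(1+o(1))\ln L$. Third, for a single plan, constant prices honored for any quantity, and monthly demand known before trading, the largest relative gain from rollover is exactly $\frac{L}{L+1}(1-\frac1\rho)$.
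\end{abstract}

\section{Introduction}
\subsection{Background and Motivation}
Mobile data is commonly sold under a three-part tariff, which consists of a subscription fee, a monthly cap and a per-unit overage fee \cite{sen}. A cap fits a fluctuating demand poorly, and Mobile Network Operators (MNOs) have introduced two services that soften it. Rollover gives \textit{time-flexibility}: data left at the end of a month stays available. A trading market gives \textit{user-flexibility}: subscribers sell and buy data at prices set by the MNO.

Wang, Gao, Huang and Shou \cite{wghs} put the two services into one model. They derived a user's optimal trading policy and the MNO's slot-by-slot prices. In their simulation, adding rollover to the market raised the MNO's revenue by 25\%. This evidence concerns one population and one fixed plan. An MNO that adopts a service will also revise its caps, fees and prices, and an MNO that does not adopt it may gain as much by revising them. Viability should therefore be judged between optimized offers.

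First, the simulation suggests that the two flexibilities are complements. If the effect can be strong, an MNO that evaluates each service separately could miss most of the available revenue.
\begin{question}
Can rollover and trading together earn far more than the better of the two alone?
\end{question}

Second, rollover has its own design parameters. The MNO decides how much data may be carried, and whether this amount differs between plans. Meanwhile the market gives each user an alternative to carrying data.
\begin{question}
By what factor can rollover raise the MNO's optimal revenue, and how does the market limit this factor?
\end{question}

A user's private information here is a whole stochastic process, and no description of the optimal menus is known. We answer both questions without one. We convert an arbitrary design into simpler designs, and we construct populations on which the losses of these conversions are unavoidable.

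\subsection{Key Results and Contributions}
The results concern price-taking users with concave utilities that add across slots, and a revenue-maximizing MNO with commitment. Section~\ref{sec:model} gives the full assumptions.
\begin{itemize}
\item \textit{Limits of Complementarity:} Suppose that, as in \cite{wghs}, all plans share one rollover rule and purchased data cannot roll over. Joint adoption then earns at most a constant times the better separate adoption, for every population and every rollover length. Both conditions matter. With $m$ rules the largest ratio is $\Theta(m)$, and it is unbounded if purchased data lasts one more month.
\item \textit{Revenue Value of Rollover:} We find the largest gain from rollover, up to universal constants, jointly in the number of rules, the rollover length $L$ and the market's price ratio $\rho$. It has three regimes. For one rule and unrestricted prices, the factor is asymptotic to $\ln L$.
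\item \textit{Exact Gain for a Single Plan:} With constant prices honored for any quantity and monthly demand known before trading, the largest relative gain is $\frac{L}{L+1}(1-\frac1\rho)$.
\item \textit{A Rescaling Lemma:} Our main tool shows that mismeasuring quantities by a factor $\lambda$ costs at most a factor $(1+o(1))\ln\lambda$ in the optimal revenue from concave valuations, however steep the optimal tariff is.
\end{itemize}

\subsection{Related Literature}
Table~\ref{tab:lit} places this paper among the studies of flexible data plans.

Rollover has been studied in \cite{zj,explore,multicap}. Zheng and Joe-Wong \cite{zj} examined which users gain from it. Wang \textit{et al.} optimized a single rollover plan in \cite{explore}. In \cite{multicap} they optimized a menu of caps for users with two private parameters and a common demand distribution, and measured the gain numerically. Wei \textit{et al.} \cite{wei} designed menus of billing periods. Trading has been studied by Zheng \textit{et al.} \cite{secondary} and Andrews \cite{andrews}. The closest work is \cite{wghs}, from which we take the two services and the rule on purchased data. To our knowledge, no earlier work bounds their revenue effect over all populations. Hendel \textit{et al.} \cite{hlr} studied nonlinear pricing when storage is a constraint on the seller, whereas here it is the seller's instrument.

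Our methods belong to the comparison of simple and optimal mechanisms. The lower bounds use the device of Briest \textit{et al.} \cite{bckw} and Hart and Nisan \cite{hn}, in which types have rapidly growing values and each pays for its gain over all earlier menu items. Chawla \textit{et al.} \cite{ctt} showed that distorting all \textit{prices} by a bounded factor costs only the logarithm of that factor in revenue. Rollover distorts \textit{quantities}, which can change a steep tariff by an unbounded factor, so their result does not give our rescaling lemma. Ben Moshe \textit{et al.} \cite{bhn} compared prices that depend on the number of goods with separate prices for $k$ goods, and obtained an $O(\log^2k)$ bound. We credit other standard tools where we use them.

Section~\ref{sec:model} presents the model. Sections~\ref{sec:joint} and~\ref{sec:value} answer Questions 1 and 2, and Section~\ref{sec:conc} concludes. The appendices contain all proofs.

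\begin{table}
\caption{Studies of flexible data plans.}
\label{tab:lit}
\centering
\begin{tabular}{|c|cc|cc|}
\hline
Reference & \multicolumn{2}{c|}{Flexibility} & Optimized & Worst-case\\
 & Time & User & menu & gain\\
\hline\hline
\cite{zj,explore} & $\surd$ & $\times$ & $\times$ & $\times$\\
\cite{multicap,wei} & $\surd$ & $\times$ & $\surd$ & $\times$\\
\cite{secondary,andrews} & $\times$ & $\surd$ & $\times$ & $\times$\\
\cite{wghs} & $\surd$ & $\surd$ & $\times$ & $\times$\\
\hline
\textbf{This Paper} & $\surd$ & $\surd$ & $\surd$ & $\surd$\\
\hline
\end{tabular}
\end{table}

\section{System Model}\label{sec:model}
A contract lasts $M$ months of $K$ slots each, and $t$ indexes the slots. The MNO announces a menu of plans and a pricing policy. Each user then selects at most one plan, and trades and consumes over time.

\subsection{Wireless Data Services}
\subsubsection{Data Plans and Rollover}
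A plan is a triple $\{Q,\beta,\Pi\}$ of nonnegative numbers. The user pays $\Pi$ for the whole contract and receives $Q$ units at the start of each month. We call these units her \textit{own data}. She starts with no balance, and at the end of a month she keeps her unused own data up to $\beta Q$. We call $\beta$ the \textit{rollover rule}. An integer $\beta$ describes data that is valid for $\beta$ further months and is used oldest first. The rule in \cite{wghs} is $\beta=1$.

Unrolling the balance gives a token-bucket constraint (cf.\ \cite{cruz}). A nonnegative process of withdrawals is feasible exactly when, for all months $i\le j$, the total withdrawn in months $i,\dots,j$ is at most
\begin{equation}\label{eq:bucket}
\big(j-i+1+\min\{\beta,i-1\}\big)Q .
\end{equation}
Let $Y(Q,\beta)$ be the set of such processes.

\subsubsection{Data Trading Market}
In slot $t$, any subscriber can sell at price $p^s_t$ and buy at price $p^b_t$. Other consumption costs the overage fee $\pi>0$ per unit. The prices satisfy $0\le p^s_t\le p^b_t\le\pi$, and the trading prices may depend on time and on public information. Following \cite{wghs}, \textit{purchased data cannot roll over}: it can be consumed or resold only until the end of the month.

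The \textit{price ratio} is at most $\rho\ge1$ if $\pi\le\rho\,p^s_t$ always holds. A small $\rho$ describes a market with little friction, and $\rho=\infty$ means no restriction. The market is \textit{closed} if $p^s_t=0$ and $p^b_t=\pi$ throughout.

\subsection{Mobile Users' Decisions}
A \textit{population} consists of finitely many types $i$ with masses $\mu_i$. A user's type is private. It determines the joint law of her utility functions $u_t(\cdot)$ and of the information she receives. All random elements take finitely many values. Each $u_t$ is concave, nondecreasing and bounded, has finitely many linear pieces, and satisfies $u_t(0)=0$. We allow any correlation over time, advance knowledge and common shocks.

A user knows only her type when she selects a plan. In each slot she sees the prices, trades, learns $u_t$ if she does not know it yet, and consumes. All her decisions use only the information available at the time. For a consumption process $x\ge0$, write
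\[
U(x)=\E\sum_t u_t(x_t),\qquad |x|=\E\sum_t x_t .
\]

We split consumption as $x=y+z$, where $y$ comes from own data and $z$ from purchases and overage. The user chooses the source of each unit. The order prescribed in \cite{wghs}, with purchased data first and overage last, is among her best choices, because own data keeps at least as long and no unit is worth more than $\pi$ to her.

Let $c(z)$ be the least expected outlay on purchases and overage, net of resales of purchased data, that covers $z$. Prices must be free of arbitrage, that is, $c(0)=0$. Trading strategies can be added and scaled, and data can be discarded. Hence $c$ is nonnegative, nondecreasing, subadditive and convex, and $c(z)\le\pi|z|$. Sales $s$ of own data bring the expected income $r=\E\sum_tp^s_ts_t$.

\begin{problem}[User's Problem]\label{pr:user}
Either decline and receive zero, or choose a plan $\{Q,\beta,\Pi\}$ and processes $y,s,z\ge0$ with $y+s\in Y(Q,\beta)$, so as to maximize
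\[
U(y+z)-c(z)+r-\Pi .
\]
\end{problem}

\subsection{MNO's Decision}
Write $\tot{\cdot}$ for the mass-weighted sum over subscribers. Users break ties as the MNO wishes.

\begin{problem}[MNO's Problem]\label{pr:mno}
Choose a finite menu and arbitrage-free prices to maximize the revenue $\tot{\Pi+c(z)-r}$, subject to
\begin{equation}\label{eq:nosub}
\tot{r}\le\tot{c(z)} .
\end{equation}
\end{problem}

The MNO absorbs any imbalance between buyers and sellers, and \eqref{eq:nosub} says that it does not subsidize the market out of subscription fees. A market that clears in every slot, as in \cite{wghs}, satisfies \eqref{eq:nosub}. Our model also differs from \cite{wghs} in that consumption is a choice, there is no discounting, and the MNO commits to a policy that maximizes its total revenue.

For integers $m,L\ge1$, we compare the suprema of the revenue over four classes of designs.
\begin{itemize}
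\item $R(m,L,\rho)$: the menu uses at most $m$ different rules, each at most $L$, and the price ratio is at most $\rho$. The number of plans is not limited.
\item $\RR(m,L)$: the same menus, with a closed market.
\item $\RT$: no rollover, and unrestricted prices.
\item $\RP$: no rollover, and a closed market.
\end{itemize}
Note that $\RP$ is at most $\RT$ and at most $\RR(m,L)$.

\section{Joint Adoption}\label{sec:joint}
We first bound the gain from combining the two services. We then show which design choices make it large.

\subsection{Limits of Complementarity}

\begin{theorem}[Joint Adoption]\label{th:joint}
For every population, all $m,L\ge1$ and all $\rho\in[1,\infty]$,
\[
R(m,L,\rho)\le 8m\,\RR(m,L)+18\,\RT .
\]
\end{theorem}

For a common rollover rule, Theorem~\ref{th:joint} answers Question 1 negatively. The constants do not depend on the population, the horizon, the number of plans or the rollover length. We have not optimized them.

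The reason is that each service lowers a user's need for the other. Own data reduces her willingness to pay for purchases, so a market without caps recovers a constant share of the market receipts. Purchases reduce her willingness to pay for a larger cap, so rollover without a market recovers a constant share of the fees.

In a stationary setting, the trading benchmark is not needed at all.

\begin{corollary}\label{co:stat}
Let $K=1$, and let each month's utility be known before trading. Suppose that, for each type, the law of $u_t$ given the public information is the same in all months and states. Then the upper bounds of Theorems~\ref{th:joint}, \ref{th:law} and \ref{th:sharp} hold with $\RP$ in place of $\RT$, and $R(1,L,\rho)\le14\,\RR(1,L)$.
\end{corollary}

\subsection{Sources of Complementarity}

\begin{theorem}[Two Sources of Complementarity]\label{th:sources}
Let $R^{\mathrm{Sep}}$ be the larger of $\RT$ and $\sup_{m,L}\RR(m,L)$.
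\begin{enumerate}
\item For every $m$, some population has $R(m,1,\infty)\ge\frac{m}{240}R^{\mathrm{Sep}}>0$.
\item Suppose that, under joint adoption, purchased data stays valid through the next month. Then the ratio of the revenue to $R^{\mathrm{Sep}}$ is unbounded over populations, even with a single plan.
\end{enumerate}
\end{theorem}

Part 1 shows that the factor $m$ in Theorem~\ref{th:joint} is necessary. Cheap early purchases let users fill their rollover balances, and different limits on those balances then separate the types. Part 2 is an instance of advance selling \cite{xs}: data that outlives the month can be sold before users learn what it is worth to them. The restriction on purchased data in \cite{wghs} is thus essential to Theorem~\ref{th:joint}.

\section{Revenue Value of Rollover}\label{sec:value}
We now turn to Question 2. Define
\[
\Gamma(m,L,\rho)=\sup\frac{R(m,L,\rho)}{\RT},
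\]
where the supremum is over all horizons and all populations with $\RT>0$.

\subsection{General Menus}

\begin{theorem}[Value of Rollover]\label{th:law}
Let $a=\ln(L+2)$ and $b=\ln(2\rho)$. For all $m,L\ge1$ and $\rho\in[1,\infty]$,
\[
\Gamma(m,L,\rho)=\Theta\big(\min\{\,ma,\ a\sqrt b,\ b\,\}\big),
\]
with universal constants. The lower bound is attained by designs whose market clears in every slot.
\end{theorem}

Each of the three terms reflects a different limit on price discrimination.
\begin{itemize}
\item \textit{Few rules ($ma$):} Users with the same monthly peak may need rollover caps that differ by a factor of $L+1$. One rule can therefore separate about $\ln L$ groups that plain caps cannot tell apart. Each further rule can add as much again.
\item \textit{Narrow prices ($b$):} A user values a marginal unit between the selling price and the overage fee. Only about $\ln\rho$ levels of value remain to be separated.
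\item \textit{Many rules ($a\sqrt b$):} A grid of caps and rules with relative spacing $g$ has about $a^2/g^2$ plans. Each plan collects a share of about $g$ of one level of value. The levels run out when $a^2/g^2\approx b$.
\end{itemize}

\begin{corollary}\label{co:cases}
With a common rule, $\Gamma(1,L,\rho)=\Theta(\min\{a,b\})$. With at most one monthly cap carried over, $\Gamma(m,1,\rho)=\Theta(\min\{m,\sqrt b\})$.
\end{corollary}

A large gain from time-flexibility thus requires a market with large frictions. On the other hand, even one month of rollover has unbounded value if prices are unrestricted and plans may carry different fractions of their caps.

\subsection{A Common Rollover Rule}
For one rule and unrestricted prices, we also obtain the leading constant.

\begin{theorem}[Sharp Asymptotics]\label{th:sharp}
For every $L\ge1$,
\[
\sum_{n=1}^{L+1}\frac1n\ \le\ \Gamma(1,L,\infty)\ \le\ \big(\sqrt{\ln(L+2)}+10\big)^2 .
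\]
Hence $\Gamma(1,L,\infty)=(1+o(1))\ln L$ as $L\to\infty$. A ratio of order $\ln L$ occurs already when each user's demand is i.i.d.\ over months.
\end{theorem}

The lower bound uses a closed market. No pricing policy in the market can therefore improve the largest gain to first order.

\subsection{A Single Plan}
The preceding bounds describe orders of growth. For a single plan and constant prices, we can give the exact limit.

\begin{theorem}[Single Plan]\label{th:single}
Let $K=1$, and let each month's utility be known before trading. Suppose that the MNO offers one plan with $\beta\le L$ and constant prices $p^s_t=p$ and $p^b_t=\pi\le\rho p$, and that \eqref{eq:nosub} is not imposed. Let $R_1(L,\rho)$ be the supremum of its revenue. For $L\ge1$ and $1\le\rho<\infty$, the largest value of $R_1(L,\rho)/R_1(0,\rho)$ over such populations is
\[
1+\Big(1-\frac1{L+1}\Big)\Big(1-\frac1\rho\Big).
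\]
\end{theorem}

The gain is the product of a term for time-flexibility and a term for market friction, and it vanishes with either. For $L=1$ it is below 50\%. At the fixed prices of 10 and 15 HKD/GB used for illustration in \cite{wghs}, it is at most $1/6$. This does not contradict the 25\% reported there, which was obtained with exogenous consumption, varying prices and a plan that was not re-optimized.

\section{Conclusion}\label{sec:conc}
We determined how much revenue rollover can add to a data trading market when the MNO optimizes its offer. Under a common rollover rule that excludes purchased data, the two services are complements by at most a constant factor. The largest value of rollover is governed jointly by its length, the number of rules and the friction of the market.

The lower bounds use populations with widely spread values, so they mark limits and are not forecasts. We did not treat capacity costs or user surplus. Outside the setting of Corollary~\ref{co:stat}, the upper bounds for menus also rely on the MNO's ability to supply the market in the benchmark without rollover.

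\appendices

\section{Three Pricing Lemmas}
Let each user have a nondecreasing valuation $W(q)$ for a cap $q\ge0$. A \textit{cap menu} is a finite set of items $(q,F)$ with $F\ge0$ that contains $(0,0)$. Let $\Rev(W)$ be the supremum of the total fee over cap menus, when each user takes an item that maximizes $W(q)-F$. If $(Q,F)$ is optimal for some user, then
\begin{equation}\label{eq:mono}
\text{every item with cap at least $Q$ costs at least $F$.}
\end{equation}

The first lemma is a standard discounting argument, attributed to Nisan (see \cite{bbhm}).

\begin{lemma}\label{le:disc}
Suppose that some users are assigned items of a cap menu, each within a user-dependent amount $\eta$ of optimal. For $0<\varepsilon<1$, their fees $F$ satisfy
\[
\tot{F}\le\frac{\Rev(W)}{1-\varepsilon}+\frac{\tot{\eta}}{\varepsilon},
\]
where the sums are over these users.
\end{lemma}
\begin{proof}
Multiply all fees by $1-\varepsilon$. Suppose that a user assigned $(Q,F)$ now takes the item that was $(Q',F')$. Then
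\[
F-F'-\eta\le W(Q)-W(Q')\le(1-\varepsilon)(F-F').
\]
Hence $F\le F'+\eta/\varepsilon$. Also $(1-\varepsilon)\tot{F'}\le\Rev(W)$.
\end{proof}

The second lemma is a form of Myerson's bound \cite{myerson}.

\begin{lemma}\label{le:order}
Let finitely many users have masses $\mu_i$ and numbers $w_i\ge0$, $\alpha_i\in[0,\bar\alpha]$ and $P_i$. Suppose that, for all $i,j$,
\[
P_i\le w_i\alpha_i,\qquad P_i\le P_j+w_i(\alpha_i-\alpha_j)^+ .
\]
Then $\sum_i\mu_iP_i\le\bar\alpha\max_iw_i\,\mu\{j:w_j\ge w_i\}$.
\end{lemma}
\begin{proof}
Order the users by increasing $w_i$. Put $\bar\alpha_i=\max_{j\le i}\alpha_j$ and $\bar\alpha_0=0$. Comparing $i$ with an earlier user who attains $\bar\alpha_{i-1}$ gives, by induction,
$P_i\le\sum_{j\le i}w_j(\bar\alpha_j-\bar\alpha_{j-1})$.
Multiply by $\mu_i$, sum over $i$, and exchange the sums.
\end{proof}

\begin{lemma}[Rescaling]\label{le:rescale}
Let $\lambda>1$. Let each user have nondecreasing valuations $W$ and $V$, with $W$ concave, such that
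\[
W(h)-W(\ell)\le V(\lambda h)-V(\ell)\qquad(0\le\ell\le h).
\]
Then $\Rev(W)\le(\sqrt{\ln\lambda}+7)^2\,\Rev(V)$.
\end{lemma}
\begin{proof}
Fix a cap menu and the users' optimal items $(Q,F)$ for $W$. Users with $Q=0$ pay nothing. Fix $\delta>0$, and put
\[
A_k=e^{k\delta}\ \ (k\in\mathbb Z),\qquad J=\lceil(\ln\lambda)/\delta\rceil+3 .
\]
\textit{Block} $k$ consists of the users with $A_k\le Q<A_{k+1}$, and $\nu_k$ is its mass. Let $E_k$ be the least fee of an item with cap at least $A_k$, or $\infty$ if there is none. By \eqref{eq:mono}, users in block $k$ have $E_k\le F\le E_{k+1}$.

\textit{Step 1: Combining offers.} An \textit{offer} is a triple $(\ell,h,f)$ with $\ell<h$. A user \textit{accepts} it if $W(h)-W(\ell)\ge f$. Call a sequence of offers \textit{compatible} if $\lambda h_{i-1}\le\ell_i$ and $f_{i-1}\le f_i$ for all $i$. For such a sequence, consider the items $(\lambda h_i,f_i)$ under the valuations $V$. A user who accepts offer $i$ has $V(\lambda h_i)-f_i\ge V(\ell_i)$. She thus weakly prefers item $i$ to every smaller item, and larger items cost at least $f_i$. So she pays at least $f_i$.

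\textit{Step 2: The least fees.} We show that
\begin{equation}\label{eq:floor}
\sum_{k:\nu_k>0}E_k\nu_k\le4J\,\Rev(V).
\end{equation}
Give each nonempty block with $E_k>0$ the level $\lfloor\log_2E_k\rfloor$. Let $j_1<j_2<\cdots$ be the levels that occur, and let $k_i$ be the last block of level $j_i$. The $k_i$ increase strictly. Define offer $i$ by
\[
\ell_i=A_{k_{i-2}},\qquad h_i=A_{k_i+1},\qquad f_i=2^{j_i-1},
\]
with $\ell_1=\ell_2=0$.

Some item $(Q',F')$ has $Q'\ge\ell_i$ and $F'\le f_i$. For $i\le2$ take $(0,0)$, and otherwise use $E_{k_{i-2}}<2^{j_{i-2}+1}\le f_i$. A user in a block $k$ of level $j_i$ has $Q<h_i$ and $F\ge2f_i$. Therefore
\[
W(h_i)-W(\ell_i)\ge W(Q)-W(Q')\ge F-F'\ge f_i .
\]
She accepts offer $i$, and $f_i>E_k/4$.

Since $k_{i-2}-k_{i-J}\ge J-2$, we have $\ell_i/h_{i-J}\ge e^{(J-3)\delta}\ge\lambda$. The offers in each residue class of $i$ modulo $J$ are thus compatible. Step 1 gives \eqref{eq:floor}.

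\textit{Step 3: The fees within a block.} Fix a nonempty block $k$. For each of its users, and for $q\ge A_k$, put
\[
w=W(A_{k+1})-W(A_{k-1}),\quad
\alpha(q)=\ln\frac{q-A_{k-1}}{A_k-A_{k-1}} .
\]
Then $0\le\alpha(Q)\le\ln(e^\delta+1)\le\delta+1$. For an item $(Q',F')$ with $A_k\le Q'<Q$, optimality and concavity give
\[
F-F'\le w\,\frac{Q-Q'}{Q-A_{k-1}}\le w\big(\alpha(Q)-\alpha(Q')\big).
\]
For $Q'\ge Q$ we have $F\le F'$. Comparing with the item that attains $E_k$, we find $F-E_k\le w$ and $F-E_k\le w\alpha(Q)$. Lemma~\ref{le:order} therefore applies to $P=F-E_k$ on any subset of the block.

Let $\phi_k$ be the maximum of $f\cdot\mu\{\text{users in block $k$ with }w\ge f\}$ over finite $f\in[E_k,E_{k+1}]$, attained at $f^*_k$. We split the block into three parts.
\begin{itemize}
\item Users with $w<E_k$ have $P\le E_k$.
\item Users with $E_k\le w<E_{k+1}$ have total $P$ at most $(\delta+1)\phi_k$, by Lemma~\ref{le:order}.
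\item Users with $w\ge E_{k+1}$ have $P\le E_{k+1}$, so their total $P$ is at most $\phi_k$.
\end{itemize}
The block thus pays at most $2E_k\nu_k+(\delta+2)\phi_k$. The prices $f_k^*$ are nondecreasing, so the offers $(A_{k-1},A_{k+1},f^*_k)$ in each residue class of $k$ modulo $J$ are compatible. By Step 1, $\sum_k\phi_k\le J\,\Rev(V)$.

Together with \eqref{eq:floor}, this gives
\[
\Rev(W)\le\Big(\frac{\ln\lambda}{\delta}+4\Big)(\delta+10)\,\Rev(V).
\]
For $\delta=\sqrt{2.5\ln\lambda}$ the factor is $(\sqrt{\ln\lambda}+\sqrt{40})^2$.
\end{proof}

\section{Proofs of the Upper Bounds}
Fix a design in the class that defines $R(m,L,\rho)$, and call its revenue $R$. The symbols $Q,\beta,\Pi,y,z,r$ refer to a subscriber's optimal response. For each user, define the value of a cap without and with purchases:
\begin{align*}
V_\beta(q)&=\max_{y'\in Y(q,\beta)}U(y'),\\
W_\beta(q)&=\max_{y'\in Y(q,\beta),\ z'\ge0}U(y'+z')-c(z').
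\end{align*}
These are values of linear programs, and they are continuous, concave and nondecreasing in $q$. Write $V=V_0$, and write $W(0)$ for the common value of $W_\beta(0)$.

By \textit{hard caps} we mean a closed market with $\pi$ above every marginal utility. A plan is then worth $V_\beta(q)$. Hence $\Rev(V)\le\RP$, and $\Rev(V_\beta)\le\RR(m,L)$ for $\beta\le L$.

By \eqref{eq:bucket}, $Y(q,\beta)+Y(q',\beta)\subseteq Y(q+q',\beta)$, and for $\beta'\le\beta$,
\begin{equation}\label{eq:incl}
Y(q,\beta')\subseteq Y(q,\beta)\subseteq Y\Big(\frac{1+\beta}{1+\beta'}\,q,\ \beta'\Big).
\end{equation}

\subsection{Separating the Two Services}

\begin{lemma}\label{le:sub}
We have $\tot{r}\le\tot{c(z)}\le4\RT$. Moreover, for $0\le\ell\le h$ and $\beta\le L$,
\begin{align}
W_\beta(h)-W_\beta(\ell)&\le V_\beta(h+\ell)-V_\beta(\ell),\label{eq:sub1}\\
W_\beta(h)-W_\beta(\ell)&\le V\big((L+2)h\big)-V(\ell).\label{eq:sub2}
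\end{align}
\end{lemma}
\begin{proof}
Offer only the plan $\{0,0,0\}$, and halve all prices including $\pi$. This design satisfies \eqref{eq:nosub}. A user now chooses some $z_0$ that maximizes $U-c/2$. With $\wedge$ the pointwise minimum,
\begin{align*}
c(z)-c(z_0)&\le c(z)-c(z\wedge z_0)\\
&\le U(y+z)-U\big(y+(z\wedge z_0)\big)\\
&\le U(z_0+z)-U(z_0)\ \le\ c(z)/2 .
\end{align*}
The second inequality is the optimality of $z$. The third holds in every slot and state, because $u_t$ is concave and nondecreasing. The last uses the optimality of $z_0$ and the subadditivity of $c$. So the user pays $c(z_0)/2\ge c(z)/4$. With \eqref{eq:nosub}, this proves the first claim.

Next let $(y',z')$ attain $W_\beta(h)$, and let $y_0\in Y(\ell,\beta)$. Since $W_\beta(\ell)\ge U(y_0+z')-c(z')$,
\begin{align*}
W_\beta(h)-W_\beta(\ell)&\le U(y_0+y'+z')-U(y_0+z')\\
&\le U(y_0+y')-U(y_0),
\end{align*}
again by the concavity of each $u_t$. If $y_0$ attains $V_\beta(\ell)$, then $y_0+y'\in Y(h+\ell,\beta)$, which gives \eqref{eq:sub1}. If $y_0$ attains $V(\ell)$, then $y_0+y'\in Y((1+\beta)h+\ell,0)$ by \eqref{eq:incl}, which gives \eqref{eq:sub2}.
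\end{proof}

Let $\Pi_0$ be the least fee in the menu, and put $F=\Pi-\Pi_0$. A subscriber's payoff is nonnegative, so $\Pi_0\le V(\bar q)+r$ for a cap $\bar q$ that satiates everyone. Lemma~\ref{le:disc}, applied to the item $(\bar q,\Pi_0)$, gives
\begin{equation}\label{eq:entry}
\tot{\Pi_0}\le\frac{\RP}{1-\varepsilon}+\frac{\tot r}{\varepsilon}.
\end{equation}

A subscriber with rule $\beta$ has payoff at most $W_\beta(Q)+r-\Pi$. Another plan $\{Q',\beta,\Pi'\}$ would give her at least $W_\beta(Q')-\Pi'$, and the cheapest plan at least $W(0)-\Pi_0$. Form the cap menu of $(0,0)$ and all items $(Q',\Pi'-\Pi_0)$ with rule $\beta$. In this menu, $(Q,F)$ is within $r$ of optimal for $W_\beta$. Apply Lemma~\ref{le:disc} to each rule, add \eqref{eq:entry}, and use \eqref{eq:nosub}. Since $R=\tot{\Pi_0+F+c(z)-r}$, we obtain
\begin{equation}\label{eq:master}
R\le\frac{\RP+\sum_\beta\Rev(W_\beta)}{1-\varepsilon}+\frac{2\tot{c(z)}}{\varepsilon},
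\end{equation}
where the sum is over the rules in the menu.

\subsection{Proof of Theorem~\ref{th:joint}}
By concavity and \eqref{eq:sub1}, for almost every $h>0$,
\[
\tfrac h2W_\beta'(h)\le V_\beta(\tfrac{3h}2)-V_\beta(\tfrac h2)\le hV_\beta'(\tfrac h2).
\]
So the increments of $\tilde V(h)=4V_\beta(h/2)$ are at least those of $W_\beta$. Suppose that $(Q,F)$ is optimal for $W_\beta$ in some cap menu. Under $\tilde V$, no item with a smaller cap is strictly better, and by \eqref{eq:mono} the other items cost at least $F$. Hence
\[
\Rev(W_\beta)\le\Rev(\tilde V)=4\Rev(V_\beta)\le4\RR(m,L).
\]
Now use \eqref{eq:master} with $\varepsilon=1/2$, Lemma~\ref{le:sub}, and $\RP\le\RT$.\hfill$\square$

\subsection{Upper Bounds in Theorems~\ref{th:law} and~\ref{th:sharp}}
\textit{The bound $ma$.} Put $\Lambda=(\sqrt a+7)^2=O(a)$. By \eqref{eq:sub2} and Lemma~\ref{le:rescale},
\begin{equation}\label{eq:Lambda}
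\Rev(W_\beta)\le\Lambda\RP\qquad(0\le\beta\le L).
\end{equation}
Insert this in \eqref{eq:master} and optimize $\varepsilon$. We get
\[
R\le\big(\sqrt{1+m\Lambda}+\sqrt8\big)^2\RT .
\]
The factor is $O(ma)$. For $m=1$ it is at most $(\sqrt a+10)^2$, as Theorem~\ref{th:sharp} requires.

\textit{The bound $b$.} Let $\rho<\infty$ and $p=\pi/\rho$, so that every selling price is at least $p$. For each user, put
\[
S(\tau)=\max_x\big(U(x)-\tau|x|\big),\qquad G=S(p/2)-S(\pi).
\]
Under the plan $\{0,0,0\}$ with a closed market and overage fee $\tau$, she pays $-\tau S'(\tau)$ for almost every $\tau$. Integrating against $d\tau/\tau$ over $[p/2,\pi]$, as in \cite[Lemma 3.1]{ctt}, gives
\begin{equation}\label{eq:G}
\tot G\le b\,\RP .
\end{equation}

Let $x=y+z$ be a subscriber's consumption, and consider the following deviation. She keeps her plan and repeats her trades, but consumes nothing from her stock and drops her original overage. In the last slot of each month she also sells all data that would otherwise be lost. Her original sales remain feasible. No data is lost, so the extra sales are at least her original consumption from stock. Her net payment therefore falls by at least $p|x|$. In addition she consumes through overage alone, which yields $S(\pi)$.

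This deviation is not profitable, so $p|x|\le U(x)-S(\pi)$. On the other hand, $U(x)-S(\pi)\le G+p|x|/2$. Hence $U(x)-S(\pi)\le2G$. Since $c\ge0$ and $W(0)\ge S(\pi)$,
\begin{equation}\label{eq:H}
H:=U(x)-c(z)-W(0)\le2G .
\end{equation}
Comparison with the cheapest plan gives $F\le H+r$. So $R\le\tot{\Pi_0}+2\tot G+\tot{c(z)}$. This is $O(b)\RT$ by \eqref{eq:entry}, \eqref{eq:G} and Lemma~\ref{le:sub}.

\textit{The bound $a\sqrt b$.} If $a>\sqrt b$, the bound $b$ is stronger. Otherwise put $g=a/\sqrt b\le1$. Group the plans by $k=\lfloor\ln(1+\beta)/g\rfloor$, and let $\beta_k=e^{kg}-1\le\beta$. There are at most $1+\sqrt b$ groups.

For a subscriber in group $k$, \eqref{eq:incl} gives $e^{-g}y\in Y(Q,\beta_k)$. Mix her pair $(y,z)$, with weight $e^{-g}$, and a pair that attains $W(0)$. By concavity and \eqref{eq:H},
\begin{align*}
W_{\beta_k}(Q)&\ge U(x)-c(z)-(1-e^{-g})H\\
&\ge U(x)-c(z)-2gG .
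\end{align*}
Any plan of the group with cap $Q'$ is worth at least $W_{\beta_k}(Q')$ to her. So $(Q,F)$ is within $r+2gG$ of optimal for $W_{\beta_k}$ in the cap menu of the group. Repeat the derivation of \eqref{eq:master} with groups in place of rules and $\varepsilon=1/2$. By \eqref{eq:Lambda} and \eqref{eq:G},
\[
R\le\big(2+2(1+\sqrt b)\Lambda+4gb\big)\RP+4\tot{c(z)} .
\]
This is $O(a\sqrt b)\RT$.\hfill$\square$

\subsection{Proof of Corollary~\ref{co:stat}}
Here $c(z)=\E\sum_tp^b_tz_t$. For $\tau>0$, let $d_t(\tau)$ be the largest maximizer of $u_t(x)-\tau x$. Let $D(\tau)$ be its mass-weighted expectation given the public information. By assumption, $D$ does not depend on the month or the state. Optimality gives $z_t\le d_t(p^b_t)$ whenever $p^b_t>0$. Hence
\[
\tot{c(z)}\le M\sup_\tau\tau D(\tau)\le\RP .
\]
In the proofs above, $\RT$ served only to bound $\tot{c(z)}$ and $\RP$. Finally, for $m=1$ and $\varepsilon=1/2$, \eqref{eq:master} gives $R\le8\RR(1,L)+6\RP$.\hfill$\square$

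\section{Proofs of the Lower Bounds}
Call a population \textit{simple} if $K=1$, there are no common shocks, and $u_t(x)=v_t\min\{x,d_t\}$ with $d_t\le2$ and $(v_t,d_t)$ known before trading. Prices are then deterministic. With $\E_i$ the expectation for type $i$, put
\[
w_i=\E_i\sum_tv_t\mathbf 1_{d_t>0},\quad
D_t(\tau)=\sum_i\mu_i\E_i[d_t\mathbf 1_{v_t\ge\tau}].
\]

\begin{lemma}\label{le:simple}
If a simple population has $\mu_{i+1}\le\mu_i/2$ and $w_i\le C/\mu_i$ for all $i$, then
\[
\RT\le8C+2\sum_t\sup_\tau\tau D_t(\tau).
\]
\end{lemma}
\begin{proof}
Without rollover, a subscriber pays the net fee $P=\Pi-Q\sum_tp^s_t$, and in each month the usage charge
\[
p^s_t\min\{x_t,Q\}+p^b_t(x_t-Q)^+ .
\]
She pays a positive unit price only if $v_t$ is at least that price, and for at most $d_t$ units. The usage charges thus total at most $2\sum_t\sup_\tau\tau D_t(\tau)$.

Before the net fee, her payoff is
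\[
\E_i\sum_t\big[(v_t-p^s_t)^+\min\{d_t,Q\}+(v_t-p^b_t)^+(d_t-Q)^+\big].
\]
This is at most $2w_i$. As a function of $Q$ it is nondecreasing, $w_i$-Lipschitz, and constant for $Q\ge2$. So Lemma~\ref{le:order} applies to the subscribers, with $\alpha=2+\min\{Q,2\}\le4$. Types with $w_j\ge w>0$ have $\mu_j\le C/w$, so their total mass is at most $2C/w$. The net fees therefore total at most $8C$.
\end{proof}

\subsection{Lower Bound in Theorem~\ref{th:law}}
A single type that values one unit shows that $\Gamma\ge1$, so we may assume $\rho\ge3$. Since $\Gamma$ is nondecreasing in $\rho$, we may also assume $\rho<\infty$.

\textit{Plans.} Let $g=\min\{1,a/\sqrt b\}$. Take geometric grids with ratio $e^g$ for
\[
Q\in\big[1/(2\sqrt L),\,1\big],\qquad\beta\in\big[\sqrt L/2,\,L\big].
\]
Each grid has $N_0=1+\lfloor\ln(2\sqrt L)/g\rfloor\ge a/(2g)$ points. Keep $\min\{m,N_0\}$ of the rules. List the pairs $(Q_i,\beta_i)$ in increasing lexicographic order, and keep the first
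\[
N=\min\big\{N_0\min\{m,N_0\},\ \lfloor\log_2(\rho-1)\rfloor\big\}.
\]
Then $gN=\Omega(\min\{ma,a^2/g,gb\})=\Omega(\min\{ma,a\sqrt b,b\})$.

\textit{Demands.} For a pair $(Q,\beta)$, let $B=\beta Q\ge1/4$ and $k=\lceil B\rceil$. Its \textit{cycle} consists, in this order, of
\begin{itemize}
\item $\lfloor\beta\rfloor$ months with demand $0$,
\item one month with demand $(1+\lfloor\beta\rfloor-\beta)Q$,
\item $k$ \textit{peak} months with demand $Q+B/k\le2$.
\end{itemize}
The cycle has length $T\le2L+1$ and total demand $TQ$, where $B\le TQ\le2B+2\le10B$. It has $k+1\le9B\le9TQ$ months of positive demand.

Let $M_0\ge4L^{3/2}$ be a common multiple of all cycle lengths, and let $M=M_0+2L\le2M_0$. A user of type $i$ waits for a uniformly random number of months in $\{0,\dots,T-1\}$. She then repeats the cycle of $(Q_i,\beta_i)$ for $M_0$ months. In the other $2L\le Q_iM_0$ months her demand is $Q_i$.

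Her total demand is $Q_iM$, and it is positive in at most $10Q_iM$ months. Its expectation in any month is at most $2Q_i$, because different delays place that month at different positions of the cycle. Her unit value is $1+2^i\le\rho$, and the mass of her type is $\mu_i=1/(2^iQ_iM)$.

\textit{Revenue without rollover.} We have $w_i\le15/\mu_i$ and $\tau D_t(\tau)\le6/M$. By Lemma~\ref{le:simple}, $\RT\le132$.

\textit{Revenue with rollover.} Set $p^s_t=1$ and $p^b_t=\pi=\rho$. Offer the plans $\{Q_i,\beta_i,Q_iM+F_i\}$, where $F_i=g2^iQ_iM/50$. Buying brings no gain. So the payoff of type $i$ under plan $j$ is at most $2^i$ times the demand served from own data, minus $F_j$. Plan $i$ attains this bound with all demand served, no trade, and no data left over. Later plans have $F_j>F_i$ and are worse. For an earlier plan there are two cases.
\begin{itemize}
\item If $Q_j\le e^{-g}Q_i$, at least $(1-e^{-g})Q_iM$ units are unserved.
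\item If $Q_j=Q_i$ and $\beta_j\le e^{-g}\beta_i$, then by \eqref{eq:bucket} at least $(1-e^{-g})B$ units are unserved in the peak months of each cycle. The total is at least $(1-e^{-g})Q_iM_0/10$.
\end{itemize}
Since $1-e^{-g}\ge g/2$, she loses at least $g2^iQ_iM/40>F_i$ in both cases. Declining is also worse. So type $i$ takes plan $i$ and does not trade, and the market clears. The revenue is at least $\sum_i\mu_iF_i=gN/50$.\hfill$\square$

\subsection{Lower Bounds in Theorem~\ref{th:sharp}}
Let $\lambda=L+1$, and take types $n=1,\dots,\lambda$ of unit mass. After subscribing, type $n$ turns out to be active with probability $n/\lambda$. She then needs one unit in every $n$-th month, with a uniformly random phase. Her unit value is $v_n=\lambda/(nM)$. Every type has a need with probability $1/\lambda$ in each month, so the expected total value of type $n$ is $1/n$.

Without rollover the months are separate, and a user's optimal payoff depends on her type only through $v_n$. Let $P_n$ be her expected payment, and let $\alpha_n\le M/\lambda$ be her expected served demand. Then $v_n\alpha_n-P_n\ge\max\{0,v_n\alpha_j-P_j\}$ for all $j$. By Lemma~\ref{le:order}, $\RT\le(M/\lambda)\max_nnv_n=1$.

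With rollover, fix $0<\theta<1$ and offer the hard caps $\{1/j,L,\theta/j\}$ for $j=1,\dots,\lambda$. A plan with $j\le n$ serves every need of type $n$ except possibly the first. A plan with $j>n$ supplies at most $M/j$ units, so it is worth at most $1/j$ to her. For large $M$ she therefore takes plan $n$. The revenue is $\theta\sum_n1/n$, and we let $\theta\to1$.

For i.i.d.\ demands, let $f_1<\dots<f_N=1$ be the integer powers of $1/100$ in $[1/\lambda,1]$. Type $i$ needs one unit with probability $f_i$, independently in each month. Her unit value is $2^i$, and $\mu_i=1/(2^if_iM)$. By Lemma~\ref{le:simple}, $\RT\le12$.

Offer the hard caps $\{f_i,L,2^if_iM/4\}$. Plan $i$ fully serves a need that follows $1/f_i-1$ months without one, and such a run has probability at least $1/e$. For large $M$, it thus serves at least a third of the expected demand of type $i$. A cheaper plan serves at most a hundredth of it. So she pays at least the fee of plan $i$, and the revenue is at least $N/4=\Omega(\ln L)$.\hfill$\square$

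\subsection{Proof of Theorem~\ref{th:sources}}
\textit{Part 1.} Take the $m^2$ pairs with $Q=2^{-k/m}$ and $1+\beta=2^{j/m}$, for $1\le j,k\le m$. Put $\sigma=(1+\beta)Q$, so that $1/2\le Q\le\sigma\le2$. Index the pairs in increasing lexicographic order of $(\sigma,Q)$. Let $M=3$. Type $i$ has the monthly demands $(2,\sigma_i,Q_i)$, unit value $2^i$ and mass $2^{-i}$.

Lemma~\ref{le:simple} applies with $C=3$ and $\tau D_t(\tau)\le4$, so $\RT\le48$. Demands are nonincreasing in time. Under any rule, own data can therefore serve at most $\sum_t\min\{d_t,Q\}$ units, as it does without rollover. Rollover thus has no effect in a closed market, and $R^{\mathrm{Sep}}\le48$.

Now set all selling prices to zero, $p^b_1=0$, and $p^b_2=p^b_3=\pi>2^{m^2}$. Offer the plans $\{Q_i,\beta_i,2^i/(5m)\}$. Users cover the first month by purchases. Plan $j$ can then supply $\sigma_j$ units in month 2, and $\sigma_j+Q_j$ units in months 2 and 3 together, and no more. So plan $i$ serves type $i$ fully.

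An earlier plan has $\sigma_j\le2^{-1/m}\sigma_i$, or else $\sigma_j=\sigma_i$ and $Q_j\le2^{-1/m}Q_i$. Either way it leaves at least $(1-2^{-1/m})/2\ge1/(4m)$ units unserved. Hence type $i$ takes plan $i$. The revenue is $m/5$, and \eqref{eq:nosub} holds because $r=0$.

\textit{Part 2.} Let $M=2$, and take types $i=1,\dots,N$ with masses $2^{N-i}$. There is no demand in month 1. At the start of that month, after subscribing, type $i$ learns whether she will need one unit in month 2. This happens with probability $2^{i-N}$. In month 2 she learns its value, which is $2^k$ with probability $2^{-k}$ for $k=1,\dots,N$, and zero otherwise. The mean value is $N$.

Lemma~\ref{le:simple} applies with $C=N$ and $\tau D_2(\tau)\le2N$, so $\RT\le12N$. In a closed market, rollover only amounts to a larger cap in month 2. Hence $R^{\mathrm{Sep}}\le12N$.

If purchases stay valid, offer the plan $\{0,0,0\}$ with zero selling prices, $p^b_1=N$ and $p^b_2=\pi>2^N$. Every user with a need buys one unit in month 1. The revenue is $N^2$.\hfill$\square$

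\section{Proof of Theorem~\ref{th:single}}
Put $\lambda=L+1$, and let $F=\Pi-pQM$ be the net fee. A subscriber sells all own data that she does not consume. If she consumes $x$, of which $z$ is bought, she thus pays
\[
F+p|x|+(\pi-p)|z| .
\]
Let $d_t(\tau)$ be the largest maximizer of $u_t(x)-\tau x$.

\textit{Upper bound.} Optimality gives $x_t\le d_t(p)$. For a given $x$, using own data as early as possible minimizes purchases, because a unit held back can replace at most one later purchase. We may therefore assume that $z_t\le(x_t-Q)^+$. If $z_t>0$, optimality gives $x_t\le d_t(\pi)$. If $z_t=0$, then $x_t\le\lambda Q$. Hence
\begin{align*}
x_t&\le x_t':=\max\big\{d_t(\pi),\ \min\{d_t(p),\lambda Q\}\big\},\\
z_t&\le(d_t(\pi)-Q)^+\le z_t'+(1-1/\lambda)\,d_t(\pi),
\end{align*}
where $z'_t=(d_t(\pi)-\lambda Q)^+$.

The pair $(x',z')$ is an optimal response to the plan with cap $\lambda Q$, no rollover, and the same prices and net fee. By \eqref{eq:incl}, all subscribers accept this plan. New subscribers can appear only if $F\ge0$, and their payments are then nonnegative. So the original revenue is at most
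\[
R_1(0,\rho)+(1-1/\lambda)(1-1/\rho)\,\tot{\pi|d(\pi)|}.
\]
The plan $\{0,0,0\}$ earns at least $\tot{\pi|d(\pi)|}$, which proves the upper bound.

\textit{Tightness.} Let $M=\lambda$. Type A needs $\lambda$ units in the last month only, has unit value $1$, and has mass $(1-1/\rho)/\lambda$. Type B needs $\lambda$ units in every month, has unit value $\rho$, and has mass $1/(\rho\lambda^2)$. Take $Q=1$, $\beta=L$, $F=0$, $p=1$ and $\pi=\rho$. Type A pays $\lambda$, and type B pays $\lambda^2+(\rho-1)(\lambda^2-\lambda)$. The revenue is $1+(1-1/\lambda)(1-1/\rho)$.

Without rollover, if type A declines, the revenue is at most the total value $1$ of type B. Otherwise, let type A have $\theta\lambda$ units served, and let $\kappa$ be the monthly usage charge for that amount. Then $\kappa\le\theta\lambda$ and $F+\kappa\le\theta\lambda$. Type B could take the same amount in every month for $F+\lambda\kappa\le\theta\lambda^2$. Her payoff is thus at least $\theta\lambda^2(\rho-1)$, and she pays at most $\rho\lambda^2-\theta\lambda^2(\rho-1)$. The revenue is at most
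\[
\theta(1-1/\rho)+1-\theta(1-1/\rho)=1 .
\]
So $R_1(0,\rho)\le1$, and the bound is attained.\hfill$\square$

\end{document}
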